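\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lnce}{\mathcal{L}_{\rm NCE}}
\newcommand{\Lce}{\mathcal{L}^{\mu}_{\rm CE}}

\title{A Shorter Ladder: A Simple Proof of Downstream Guarantees for Contrastive Learning via Anchor Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contrastive learning uses no labels, yet its loss closely tracks a supervised one. \citet{chaos} made this precise without conditional independence: up to a known constant, the InfoNCE loss and the cross-entropy of the mean classifier differ by an amount controlled by the intra-class variance $V$ and the number $M$ of negative samples. We give a one-page proof of their theorem with its original constants. A single identity splits the gap into three terms. Two of them take a few lines, and the third is handled by averaging over the anchor before estimating anything about the negatives. The proof needs neither the Berry--Esseen theorem nor an imported reversed Jensen inequality, and it avoids a step of the original argument that we show to be invalid. It also gives more: the gap is at most $2V+e^2/M$ in absolute value, where the original bound has order $\sqrt V+M^{-1/2}$.
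\end{abstract}

\section{Introduction}

Contrastive learning trains an encoder to match two views of one input and to separate views of unrelated inputs \citep{infonce}. The features are then used for classification, although no class appears in the training objective. A basic task for theory is therefore to compare the pretraining loss with the downstream loss.

Early comparisons assumed that the two views are independent given the class \citep{arora}. The main theorem of \citet[Theorem 4.2]{chaos} asks only that they share a label. It bounds the downstream loss on both sides, and the remaining downstream guarantees of their augmentation overlap theory follow from it by bounding the intra-class variance. Its proof runs through two long chains of inequalities, supported by a Berry--Esseen estimate, a reversed Jensen inequality, and a smoothness computation for log-sum-exp.

In this paper, we show that a much shorter argument suffices. The only delicate point is the cost of replacing a negative sample by its class mean. The original proof estimates this cost for one anchor at a time. We use the fact that \emph{anchors and negatives have the same distribution}, and average over the anchor first. What remains is a function of a single negative whose Hessian lies below that of $e^{\|v\|^2/2}$. The latter function is constant on the unit sphere, so the ordinary Jensen inequality turns the cost into an explicit function of the variance. Our contributions are as follows.
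\begin{itemize}
\item We locate a gap in the existing proof of the lower bound: the estimate it derives for a fixed anchor is false.
\item We prove both bounds from one identity, with the original constants, using only the Jensen and Cauchy--Schwarz inequalities and Hoeffding's lemma.
\item The same lines give bounds that are linear in the variance, with no sampling error in the lower bound.
\end{itemize}

\section{Related Work}

\textbf{Downstream Guarantees.} \citet{arora} introduced the comparison with the mean classifier, and \citet{bao} obtained two-sided bounds whose width tends to a positive constant as $M\to\infty$. Closest to us are \citet{chaos} and its journal version \citep{journal}. The latter treats the positive and negative parts of the losses separately, as we do, and makes the sampling error explicit as $e/\sqrt M$. It still obtains lower bounds from a reversed Jensen inequality. \citet{chen} allow labeling errors and keep the same kinds of variance terms. \citet{disc} give a general one-sided bound for convex Lipschitz losses. Our upper bound uses Jensen's inequality in the way that is standard in this literature; the new argument is the one for the lower bound.

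\textbf{Many Negative Samples.} The splitting of InfoNCE into alignment and uniformity, and its limit as $M\to\infty$, are due to \citet{isola}. \citet{whiteley} shows that the error in this limit is $O(1/M)$, with a slightly better constant than ours. We include a short derivation for completeness and claim no novelty for the rate.

\textbf{Bounds on Jensen Gaps.} If $\Phi-\psi$ is convex, the Jensen gap of $\psi$ is at most that of $\Phi$. This device is classical. For quadratic $\Phi$ it gives H\"older's defect formula \citep[Chapter 6]{steele} and variance bounds of the kind in \citet{budimir}. What we add is the choice of the pair $(\psi,\Phi)$, which Hoeffding's lemma \citep{hoeffding} allows us to compare.

\section{Limitations of Previous Proofs}

We first recall the setting of \citet{chaos}. An encoder is a measurable map $f:\R^d\to\mathbb S^{m-1}$ into the unit sphere of $\R^m$, and labels lie in $\{1,\dots,K\}$. The classes are balanced: $p(y=k)=1/K$. This convention is used in the original proof and stated explicitly by \citet{journal}. The theorem is false without it (Section~\ref{sec:rethink}).

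\textbf{Contrastive Pretraining.} The anchor $x$ and its positive sample $x^+$ have a symmetric joint law with marginal $p(x)$. The negatives $x_1^-,\dots,x_M^-$ are i.i.d.\ from $p(x)$ and independent of $(x,x^+)$. The loss is
\[
\Lnce(f)=\E\left[-\log\frac{\exp(f(x)^\top f(x^+))}{\sum_{i=1}^M\exp(f(x)^\top f(x_i^-))}\right].
\]

\textbf{Linear Evaluation.} With class means $\mu_k=\E[f(x)\mid y=k]$, the loss of the mean classifier is
\[
\Lce(f)=\E\left[-\log\frac{\exp(f(x)^\top\mu_y)}{\sum_{k=1}^K\exp(f(x)^\top\mu_k)}\right].
\]
We write $V$ for the intra-class variance $\operatorname{Var}(f(x)\mid y)$. Since the features are unit vectors,
\begin{equation}\label{eq:V}
V=\E\|f(x)-\mu_y\|^2=1-\E\|\mu_y\|^2\in[0,1].
\end{equation}

\subsection{The Fixed-Anchor Estimate and Its Failure}

Let $y_i^-$ be the label of $x_i^-$. Step (3) in the proof of the lower bound in \citet[Appendix A.2.2]{chaos} fixes the anchor feature $u=f(x)$ and argues from the smoothness of log-sum-exp that
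\begin{equation}\label{eq:false}
\E\log\frac1M\sum_{i=1}^M e^{u^\top f(x_i^-)}-\E\log\frac1M\sum_{i=1}^M e^{u^\top\mu_{y_i^-}}\le\frac V2 .
\end{equation}
Here the expectations are over the negatives, and the argument uses nothing about $u$ except its norm. No such argument can be correct.

\begin{prop}[The Fixed-Anchor Estimate Fails]\label{prop:fail}
There are a balanced data distribution, an encoder, and an anchor feature $u$ of positive probability for which (\ref{eq:false}) is false for all large $M$.
\end{prop}

All proofs are given in Appendix~\ref{app}. The proposition does not contradict the theorem, but it shows that shortening the existing calculation is not enough. A different estimate is needed.

\section{New Proof by Anchor Averaging}

\subsection{One Identity for the Gap Between the Two Losses}

We keep the hypothesis of the original theorem.

\begin{assumption}[Label Consistency]\label{ass:label}
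The label is a function of the input, and $x$ and $x^+$ have the same label almost surely.
\end{assumption}

\begin{theorem}[Guarantees for General Encoders]\label{thm:main}
Under Assumption~\ref{ass:label}, for every encoder $f$ and every $M\ge1$, the gap $\Delta=\Lce(f)+\log(M/K)-\Lnce(f)$ satisfies
\begin{equation}\label{eq:main}
-\sqrt V-\frac V2\ \le\ \Delta\ \le\ V+\frac{e^2}{M}.
\end{equation}
Moreover, $\Delta\ge-2V$.
\end{theorem}

Theorem 4.2 of \citet{chaos} states that
\[
-\sqrt V-\frac V2-O(M^{-1/2})\ \le\ \Delta\ \le\ \sqrt V+O(M^{-1/2}),
\]
which follows from (\ref{eq:main}) because $V\le\sqrt V$.

The proof writes $\Delta=C+R-J$. Here $C$ is the intra-class covariance of a positive pair, $R$ is the bias due to sampling the negatives, and $J$ is the cost of replacing negatives by their class means. We show that
\[
|C|\le V,\qquad 0\le R\le e^2/M,\qquad 0\le J\le\sqrt V-V/2,
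\]
and add. This is simpler than the earlier proofs in three respects:
\begin{enumerate}
\item[1)] both bounds come from the same identity, so there is no second chain of inequalities and no second Monte Carlo approximation over sampled labels;
\item[2)] the $M$ negatives appear only in $R$, where the variance of an average replaces the Berry--Esseen argument of \citet{chaos};
\item[3)] the bound on $J$ involves one anchor and one negative, and a one-line comparison of Hessians replaces the reversed Jensen inequality and the smoothness analysis of log-sum-exp.
\end{enumerate}

\subsection{Closing the Gap under Augmentation Overlap}

The guarantee for the optimal encoder \citep[Theorem 4.8]{chaos} now follows by their connectivity argument. In that setting the data consist of training samples $x_1,\dots,x_N$ and their views $t(x_i)$, where $t$ ranges over a set $\mathcal T$ of augmentations and each view carries the label of its sample. The \emph{augmentation graph} joins $x_i$ and $x_j$ when $t(x_i)=t'(x_j)$ for some $t,t'\in\mathcal T$.

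\begin{assumption}[Intra-class Connectivity]\label{ass:conn}
The samples of each class induce a connected subgraph of the augmentation graph.
\end{assumption}

\begin{assumption}[Perfect Alignment]\label{ass:align}
The minimizer $f^\star$ of $\Lnce$ satisfies $f^\star(t(x_i))=f^\star(x_i)$ for all $i$ and all $t\in\mathcal T$.
\end{assumption}

\begin{theorem}[Guarantees for the Optimal Encoder]\label{thm:opt}
Under Assumptions~\ref{ass:label}, \ref{ass:conn} and \ref{ass:align},
\[
\Lnce(f^\star)\le\Lce(f^\star)+\log(M/K)\le\Lnce(f^\star)+e^2/M.
\]
\end{theorem}

\subsection{Rethinking the Constants and the Class Prior}\label{sec:rethink}

The constants in the lower bound leave little room. Let $m=1$, let $f(x)$ be a uniform sign within each class, and let $f(x^+)=-f(x)$. Then $V=1$ and $\Delta\to-1-\log\cosh1\approx-1.43$ as $M\to\infty$, against the bound $-1.5$. This is why $J$ needs more than a crude Taylor estimate. Our proof does not show that $J\le V/2$, the estimate behind the separate conditional independence bound of \citet[Theorem 3]{journal}. Theorem~\ref{thm:main} does not need it, because centering the positive pair improves $|C|\le\sqrt V$ to $|C|\le V$.

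Class balance cannot be dropped. Take two classes with probabilities $0.9$ and $0.1$, on which $f$ equals $+1$ and $-1$. Then $V=0$ and $\Lce(f)-\log2=-1+\log\cosh1$. Concavity of the logarithm gives $\Lnce(f)-\log M\ge-1+(\E f(x))^2=-1+0.64$. Hence $\Delta<-0.2$ for every $M$. For a general prior, our proof applies unchanged once the denominator in $\Lce$ is replaced by $K\sum_k p(y=k)\exp(f(x)^\top\mu_k)$.

\section{Conclusion}

We have given a short and complete proof of the two-sided guarantee underlying augmentation overlap theory. The gap between the two losses is a covariance, plus a sampling bias, minus a Jensen gap. Averaging over the anchor controls the last term accurately enough to recover the original constants, and it shows that the dependence on the intra-class variance is at most linear.

\appendix

\section{Omitted Proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:fail}}

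Let $m=1$. In every class, let $f(x)=1$ with probability $1/4$ and $f(x)=-1$ otherwise. Then $\mu_k=-1/2$ for all $k$, and $V=3/4$. For $u=1$, the law of large numbers and bounded convergence show that the left side of (\ref{eq:false}) tends to
\[
\log\frac{e+3e^{-1}}4+\frac12>0.45>\frac38=\frac V2
\]
as $M\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Write $u=f(x)$, $u^+=f(x^+)$ and $\bar\mu=\E u$. Let $(z,y')$ be an independent copy of $(u,y)$, and set
\[
\hat A=\frac1M\sum_{i=1}^M e^{u^\top f(x_i^-)},\qquad
A=\E\big[e^{u^\top z}\mid u\big],\qquad
B=\E\big[e^{u^\top\mu_{y'}}\mid u\big]=\frac1K\sum_{k=1}^K e^{u^\top\mu_k}.
\]
By definition, $\Lnce(f)-\log M=\E[\log\hat A-u^\top u^+]$ and $\Lce(f)-\log K=\E[\log B-u^\top\mu_y]$. Subtracting,
\begin{equation}\label{eq:id}
\Delta=\underbrace{\E\,u^\top(u^+-\mu_y)}_{C}+\underbrace{\E\log(A/\hat A)}_{R}-\underbrace{\E\log(A/B)}_{J}.
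\end{equation}

\subsubsection{The Upper Bound}

By symmetry and Assumption~\ref{ass:label}, $(u^+,y)$ has the same law as $(u,y)$. Thus $\E[u^+-\mu_y\mid y]=0$, so $C=\E(u-\mu_y)^\top(u^+-\mu_y)$, and Cauchy--Schwarz gives $|C|\le V$.

Given $u$, the variable $\hat A$ is an average of $M$ i.i.d.\ terms in $[1/e,e]$ with mean $A$, so its variance is at most $eA/M$. Jensen's inequality and $\log t\le t-1$ give
\[
0\le R\le\E\Big[\frac A{\hat A}-1\Big]=\E\frac{(\hat A-A)^2}{A\hat A}\le\frac{e^2}M,
\]
where the equality uses $\E[\hat A/A]=1$.

Finally, Jensen's inequality, applied across classes and within each class, gives
\begin{equation}\label{eq:order}
e^{u^\top\bar\mu}\le B\le A.
\end{equation}
Hence $J\ge0$, and (\ref{eq:id}) yields $\Delta\le V+e^2/M$.

\subsubsection{The Lower Bound}

The bounds on $C$ and $R$ give $\Delta\ge-V-J$, so it remains to bound $J$. For $v\in\R^m$, define
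\[
\psi(v)=\E\,e^{u^\top(v-\bar\mu)},\qquad \Phi(v)=e^{\|v\|^2/2}.
\]
Hoeffding's lemma says that $\log\E e^{\xi}\le\E\xi+a^2/2$ whenever $|\xi|\le a$. (The second derivative of $s\mapsto\log\E e^{s\xi}$ is the variance of $\xi$ under a reweighted law, hence at most $a^2$.) With $\xi=u^\top(v-\bar\mu)$ it gives
\[
\log\psi(v)\le\bar\mu^\top(v-\bar\mu)+\tfrac12\|v-\bar\mu\|^2=\tfrac12\|v\|^2-\tfrac12\|\bar\mu\|^2 ,
\]
so $\psi\le\Phi$. Since $uu^\top\preceq I$,
\[
\nabla^2\psi(v)=\E\big[uu^\top e^{u^\top(v-\bar\mu)}\big]\preceq\psi(v)I\preceq\Phi(v)(I+vv^\top)=\nabla^2\Phi(v).
\]
Thus $\Phi-\psi$ is convex, and
\begin{align*}
e^J-1&\le\E\frac{A-B}{B} &&\text{(Jensen)}\\
&\le\E\big[e^{-u^\top\bar\mu}(A-B)\big] &&\text{(by (\ref{eq:order}))}\\
&=\E\psi(z)-\E\psi(\mu_{y'}) &&\text{(average over $u$ first)}\\
&\le\E\Phi(z)-\E\Phi(\mu_{y'}) &&\text{(Jensen for $\Phi-\psi$, given $y'$)}\\
&\le\sqrt e-e^{(1-V)/2} &&\text{($\|z\|=1$, Jensen, and (\ref{eq:V})).}
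\end{align*}
Rearranging gives the first inequality in
\[
e^{J+V/2}\le(1+\sqrt e)\,e^{V/2}-\sqrt e\le e^{\sqrt V}.
\]
For the second, both sides equal $1$ at $V=0$ and $e$ at $V=1$. Its left side is convex in $V$, and its right side is concave on $[0,1]$, since the derivative $e^{\sqrt V}/(2\sqrt V)$ decreases on $(0,1]$. Hence $J\le\sqrt V-V/2$ and $\Delta\ge-\sqrt V-V/2$.

The same chain gives $J\le e^J-1\le\sqrt e\,(1-e^{-V/2})\le\sqrt e\,V/2\le V$, so $\Delta\ge-2V$. \qed

\subsection{Proof of Theorem~\ref{thm:opt}}

If $t(x_i)=t'(x_j)$, then Assumption~\ref{ass:align} gives $f^\star(x_i)=f^\star(t(x_i))=f^\star(t'(x_j))=f^\star(x_j)$. By Assumption~\ref{ass:conn}, $f^\star$ therefore takes a single value on the samples of each class, and by Assumption~\ref{ass:align} it takes the same value on their views. So $V=0$, and Theorem~\ref{thm:main} gives $0\le\Delta\le e^2/M$. \qed

\end{document}
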